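# MESH-INDEPENDENT CONVERGENCE OF A TWO-LEVEL MULTIPLICATIVE SCHWARZ METHOD FOR OBSTACLE PROBLEMS WITH REGULAR DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence estimate of Badea, Tai, and Wang for the two-level multiplicative Schwarz method for obstacle problems deteriorates as the fine mesh size $h$ tends to zero. We prove estimates for the same algorithm that are independent of $h$ and hold from every feasible starting point. They concern the Laplacian in two and three dimensions, on quasi-uniform meshes whose stiffness matrix has nonpositive off-diagonal entries. Let the load be in $L^p$ and the obstacles in $W^{2,p}$, $2\le p\le\infty$. For fixed relative overlap, the energy error after $n$ sweeps is at most a geometrically decaying term plus $CH^2n^{-(5-6/p)}$ in three dimensions, or plus $CH^2e^{-c\sqrt n}$ in two, where $H$ is the coarse mesh size. An example with two obstacles shows that both orders are sharp. If $p=\infty$ and a uniform strict complementarity condition holds, the convergence is linear at the rate known for the Poisson equation, up to a logarithm of the relative overlap in three dimensions.

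**Key words.** domain decomposition, variational inequalities, obstacle problems, mesh independence

**AMS subject classifications.** 65N55, 65N30, 65K15

## 1. Introduction

For linear elliptic equations, a coarse space makes the rate of an overlapping Schwarz method depend only on the ratio of the coarse mesh size $H$ to the overlap $\delta$. For obstacle problems, a coarse correction must respect the constraint at every fine node, so a single node can block it. The known global estimates therefore also involve the fine mesh size $h$. To describe them, put

$$(1.1)\quad \Lambda=\frac H\delta,\qquad \Phi(r)=\begin{cases}1+\log(H/r),&d=2,\\ H/r,&d=3,\end{cases}\qquad L=\begin{cases}1,&d=2,\\ 1+\log\Lambda,&d=3.\end{cases}$$

Badea, Tai, and Wang [4] proved an abstract convergence theorem and deduced that a two-level sweep contracts the energy error by $1-c/(\Lambda^2\Phi(h))$. The small overlap argument of Dryja and Widlund [6] improves this to $1-c/(\Lambda\Phi(h))$, which we regard as known; compare [12].

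The objective of this paper is to remove $h$ from these estimates without changing the algorithm. We treat the Laplacian with exact subspace solves, on quasi-uniform meshes satisfying the sign condition (4.2). There are three results.

1. Let the load be in $L^p$ and the obstacles in $W^{2,p}$, $2\le p\le\infty$. Then $h$ can be replaced by a length that depends on the current error and not on the fine mesh (Theorem 4.7). For $d=3$ and data of unit size, an energy error $\epsilon$ is reached from an initial error $E_0$ within
$$C\Lambda\big[L\log(2E_0/\epsilon)+(H^2/\epsilon)^{1/(5-6/p)}\big]$$
sweeps. For $p=\infty$ and $\epsilon=h^2$, the power of $H/h$ drops from $1$ to $2/5$.
2. If $p=\infty$ and strict complementarity holds uniformly on scales above $H$, every sweep contracts by $1-c/(\Lambda L)$ (Theorem 4.9). In two dimensions this is the bound of the linear theory.
3. In the range $\Phi\le H^{-2}$, the first result is sharp apart from the term containing $L$. In that range $\Phi(h)$ cannot be removed from the linear rate without a further hypothesis (Theorem 5.1).

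We briefly review earlier work. The theory of [4] was extended to nonquadratic functionals and multilevel methods by Badea [2, 3]. Constraint decomposition and additive methods were analyzed by Tai [15] and Park [11]. For obstacle problems in two and three dimensions, their two-level and multilevel bounds depend on $h$. Recently Park [13] characterized the contraction factor of successive corrections in the worst case over all loads, and proved sharp mesh-dependent bounds for multigrid methods. Our estimates use properties of the given data, which that worst case does not see. Rates of the same order as for linear problems were obtained in [14] for iterates that increase monotonically to the solution. Kornhuber [7] gave asymptotic multigrid rates, valid once the contact set has been identified. For linear problems, Kornhuber and Yserentant [8] showed that an unresolved Dirichlet boundary does no harm if the complement of the domain is thick. Theorem 4.9 is a global nonlinear counterpart of that observation.

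The main new step is Lemma 4.5: after one pass over the subdomains, the iterate is pointwise close to exact solutions of the obstacle problem on balls of radius comparable to $H$. Regularity theory can then replace the discrete Sobolev inequality, which is the origin of $\Phi(h)$. We do not know whether $L$ is needed for $d=3$, and we make no claim for meshes that violate (4.2).

Section 2 describes the algorithm, and section 3 states an abstract estimate. Section 4 applies it to obstacle problems. Section 5 contains the lower bound, and section 6 proves the abstract estimate.

## 2. Description of the algorithm

Let $K$ be a nonempty closed convex subset of a reflexive Banach space $V$, let $V_1,\dots,V_J$ be closed subspaces, and let $F:V\to\mathbb R$ be convex. We consider

$$(2.1)\quad \min_{v\in K}F(v).$$

The following is Algorithm 2 of [4]. One step of it is called a sweep.

**ALGORITHM 1.** Given $u^n\in K$, put $w_0=u^n$, compute

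$$w_i=\arg\min\{F(v):v\in K\cap(w_{i-1}+V_i)\},\qquad i=1,\dots,J,$$

and set $u^{n+1}=w_J$.

With $u$ the solution of (2.1), we write

$$s_i=w_i-w_{i-1},\qquad E_n=F(u^n)-F(u),\qquad D_n=E_n-E_{n+1}.$$

## 3. An abstract convergence estimate

Let $F$ be Gâteaux differentiable and, for some $\kappa>0$,

$$(3.1)\quad \langle F'(w)-F'(v),w-v\rangle\ge\kappa\|w-v\|^2\qquad\forall v,w\in V.$$

The minimizers above then exist and are unique. Their optimality conditions read

$$(3.2)\quad \langle F'(w_i),y\rangle\ge0\qquad\text{if }y\in V_i,\ w_i+y\in K.$$

Strong convexity, (3.2) with $y=-s_i$, and the optimality of $u$ give

$$(3.3)\quad \frac\kappa2\sum_i\|s_i\|^2\le D_n\le E_n,\qquad \frac\kappa2\|u-w_i\|^2\le E_n.$$

*Assumption 1.* For the sweep under consideration there are $y_i\in V_i$ with

$$\sum_iy_i=u-u^{n+1},\qquad w_i+y_i\in K,\qquad \Big(\sum_i\|y_i\|^2\Big)^{1/2}\le\sqrt{\frac2\kappa}\,\big(C_1\sqrt{E_n}+C_0\sqrt{D_n}\big).$$

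*Assumption 2.* For all $v_{ij}\in V$, $x_j\in V_j$, and $y_i\in V_i$,

$$\sum_{i,j}|\langle F'(v_{ij}+x_j)-F'(v_{ij}),y_i\rangle|\le C_2\Big(\sum_j\|x_j\|^2\Big)^{1/2}\Big(\sum_i\|y_i\|^2\Big)^{1/2}.$$

**THEOREM 3.1.** *Under (3.1) and Assumptions 1 and 2,*

$$E_{n+1}\le\Big(1-\frac1{C^*}\Big)E_n,\qquad C^*=2+\frac{4C_0C_2}\kappa+\frac{4C_1^2C_2^2}{\kappa^2}.$$

Assumption 2 is that of [4]. The decomposition $u-u^n=\sum z_i$ assumed in [4] yields our Assumption 1 with $y_i=z_i-s_i$ and $C_0=1+C_1$. So Theorem 3.1 recovers the order of [4, Theorem 3.1].

We shall use three differences. Only the actual iterates are tested. The energy error replaces the norm of the error. Finally, $C_0$ is separated from $C_1$ and enters $C^*$ only linearly. The proof adapts that of [4] and is given in section 6.

## 4. Application to obstacle problems

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polyhedral domain. Let $S_H\subset S_h\subset H_0^1(\Omega)$ be the continuous piecewise linear spaces on nested, shape-regular, quasi-uniform meshes $\mathcal T_H,\mathcal T_h$ with largest diameters $H,h$. Their members are extended by zero to $\mathbb R^d$. We take $V=S_h$ with the norm $|v|_1=a(v,v)^{1/2}$ and

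$$(4.1)\quad a(v,z)=\int_\Omega\nabla v\cdot\nabla z,\qquad F(v)=\tfrac12a(v,v)-f(v),\qquad K=\{v\in S_h:\alpha\le v\le\beta\}\ne\emptyset.$$

The obstacles are continuous and piecewise linear on $\mathcal T_h$. Either may be absent, in which case the terms involving it are omitted. Here $\kappa=1$.

### 4.1. Discretization and technical tools

Divide $\Omega$ into subdomains of diameter at most $CH$, each a union of coarse elements. Let $ch\le\delta\le H$. Enlarge each subdomain to a union of fine elements that contains its $\delta$-neighborhood in $\Omega$ and lies in its $C\delta$-neighborhood. Color the enlarged subdomains with $m$ colors so that those of one color are disjoint.

Let $\mathcal N$ be the set of interior fine nodes, and let $\varphi_x$ be the nodal basis functions. Let $\mathcal N_i$ consist of the nodes interior to an enlarged subdomain of color $i$. We use

$$V_i=\operatorname{span}\{\varphi_x:x\in\mathcal N_i\}\quad(i\le m),\qquad V_{m+1}=S_H,\qquad J=m+1.$$

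Assumption 2 holds with $C_2=m+1$. In [4] the coarse space is visited first. After that first correction, the two orderings generate the same sequence.

Constants $c,C>0$ depend only on $\Omega$, $m$, and the geometric constants above, unless stated otherwise. We write $\|\cdot\|_0$ for the $L^2$ norm, $I_h$ for nodal interpolation, $B_R(x)$ for an open ball, and $\langle z\rangle_B$ for the mean over $B$. Put $S_h(B)=\operatorname{span}\{\varphi_x:x\in\mathcal N\cap B\}$. Products, powers, and maxima of finite element functions are taken at the nodes and then interpolated.

Throughout we assume

$$(4.2)\quad b_{xy}:=-a(\varphi_x,\varphi_y)\ge0\qquad\text{for }x\in\mathcal N\text{ and all nodes }y\ne x.$$

This holds on nonobtuse meshes and on planar Delaunay meshes. For $x\in\mathcal N$, put

$$Av(x)=a(v,\varphi_x)=\sum_yb_{xy}(v(x)-v(y)).$$

We call $v$ a *subsolution* where $Av\le0$. By (4.2),

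$$(4.3)\quad v(x)=z(x)\ \text{ and }\ v\ge z\text{ at the neighbors of }x\quad\Longrightarrow\quad Av(x)\le Az(x).$$

Thus a convex nondecreasing function of a subsolution is a subsolution, and $|z|$ is a subsolution where $Az=0$.

The data are measured by

$$g(x)=h^{-d}\max\{0,\ A\alpha(x)-f(\varphi_x),\ f(\varphi_x)-A\beta(x)\},\qquad \|g\|_{p,B}=\Big(h^d\sum_{x\in\mathcal N\cap B}g(x)^p\Big)^{1/p},$$

with the maximum for $p=\infty$. We fix $2\le p\le\infty$ and a positive number $G\ge\|g\|_{p,\Omega}$. If $f\in L^p$, $\alpha=I_h\alpha_*$, and $\beta=I_h\beta_*$, then

$$(4.4)\quad \|g\|_{p,\Omega}\le C\big(\|f\|_{L^p}+|\alpha_*|_{W^{2,p}}+|\beta_*|_{W^{2,p}}\big).$$

This follows from the Bramble–Hilbert lemma on $\operatorname{supp}\varphi_x$, because $A$ annihilates affine functions. For such data, $G$ can be chosen independently of $h$.

We need two standard inequalities. Let $\Gamma$ be the $(\delta+h)$-neighborhood of the faces of $\mathcal T_H$. For $z\in H^1(\mathbb R^d)$ and $0<r\le H$,

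$$(4.5)\quad \|z\|_{0,\Gamma}^2\le C\delta\big(r^{-1}\|z\|_0^2+r|z|_1^2\big),$$

$$(4.6)\quad |\langle z\rangle_{B_r(x)}-\langle z\rangle_{B_H(x)}|^2\le CH^{2-d}\Phi(r)|z|_{1,B_H(x)}^2.$$

For (4.5), integrate the one-dimensional bound $z(t)^2\le2\int_t^{t+r}(r^{-1}z^2+r|z'|^2)$ across the layer around each face, as in [6]. For (4.6), write the difference of the means as $\int_{B_H(x)}\nabla z\cdot X$, where $X$ is radial and $|X(y)|\le C\max(r,|y-x|)^{1-d}$.

For $v\in K$, let $\lambda_v(x)=Av(x)-f(\varphi_x)$. We say that $v$ *solves the problem at* $x\in\mathcal N$ if

$$\lambda_v(x)(t-v(x))\ge0\qquad\forall t\in[\alpha(x),\beta(x)].$$

Thus $u$ solves the problem on $\mathcal N$, and $w_i$ solves it on $\mathcal N_i$ for $1\le i\le m$. The second assertion of the next lemma is a discrete Lewy–Stampacchia inequality [9].

**LEMMA 4.1.** *If $v,z\in K$ solve the problem at $x$, then $A|v-z|(x)\le0$ and $|\lambda_v(x)|\le h^dg(x)$.*

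*Proof.* If $v(x)>z(x)$, then $\lambda_v(x)\le0\le\lambda_z(x)$, and (4.3) gives $A|v-z|(x)\le A(v-z)(x)\le0$. The case $v(x)<z(x)$ is symmetric. If the values agree, compare $|v-z|$ with zero.

If $\lambda_v(x)>0$, then $v(x)=\alpha(x)$, so $Av(x)\le A\alpha(x)$. If $\lambda_v(x)<0$, argue in the same way with $\beta$. □

The next lemma is Moser's estimate [10]; see [1] for discrete regularity theory of this kind. We prove the form that we need.

**LEMMA 4.2.** *Let $x$ be a node and $R>0$. Let $v\ge0$ be continuous and piecewise linear on $\mathcal T_h$. Suppose that $v$ is a subsolution on $\mathcal N\cap B_R(x)$ and vanishes at the nodes of $\partial\Omega\cap B_R(x)$. Then*

$$v(x)\le CR^{-d/2}\|v\|_{0,B_R(x)\cap\Omega}.$$

*Proof.* For $R\le2h$, use equivalence of norms for affine functions on a simplex of size comparable to $R$ with vertex $x$. For $R>2h$, put

$$t_k=\tfrac14R(1+2^{-k}),\qquad q_k=2^{k+1},\qquad X_k=\Big((h/R)^d\sum_{|y-x|\le t_k}v(y)^{q_k}\Big)^{1/q_k}.$$

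Suppose $t_k-t_{k+1}\ge2h$. Take a cutoff $\chi$ that equals one on $\overline B_{t_{k+1}}(x)$, vanishes outside $B_{t_k-h}(x)$, and has Lipschitz constant $C2^k/R$. The function $z=v^{q_k/2}$ is a subsolution, so $a(z,\chi^2z)\le0$. Summing over edges,

$$|\chi z|_1^2=a(z,\chi^2z)+\sum_{\{y,y'\}}b_{yy'}z(y)z(y')(\chi(y)-\chi(y'))^2\le C4^kR^{d-2}X_k^{q_k}.$$

The Sobolev inequality $\|\chi z\|_{L^4}^2\le CR^{2-d/2}|\chi z|_1^2$ now gives $X_{k+1}\le(C4^k)^{1/q_k}X_k$. The product of these factors is bounded.

At the first $k$ with $t_k-t_{k+1}<2h$, we have $R/h<8q_k$. Hence

$$v(x)\le(8q_k)^{d/q_k}X_k\le CX_0\le CR^{-d/2}\|v\|_{0,B_R(x)\cap\Omega}.\qquad\square$$

**LEMMA 4.3.** *Let $x$ be a node, and let $z\in S_h$ satisfy $|Az|\le h^dq$ on $\mathcal N\cap B_H(x)$ for a nodal function $q\ge0$. For $0<r\le H$,*

$$|z(x)-\langle z\rangle_{B_H(x)}|\le C\big(H^{2-d}\Phi(r)\big)^{1/2}|z|_{1,B_{2H}(x)}+Cr^{2-d/p}\|q\|_{p,B_H(x)}.$$

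*The last term can be omitted if $r\le h$.*

*Proof.* All balls are centered at $x$. By (4.6), it suffices to compare $z(x)$ with $\langle z\rangle_{B_r}$. Note that $r^{2-d}\le H^{2-d}\Phi(r)$. For $r\le h$, use $|\nabla z|\le Ch^{-d/2}|z|_{1,B_{2h}}$ on $B_r$.

Let $r>h$. For $h\le R\le r$, define $z^R\in z+S_h(B_R)$ by $Az^R=0$ on $\mathcal N\cap B_R$. Testing with $z-z^R$ and using the Hölder and Friedrichs inequalities, we get

$$(4.7)\quad R^{-d/2}\|z-z^R\|_0\le CR^{2-d/p}\|q\|_{p,B_H}.$$

Halve the radius, starting from $r$, until it lies in $[h,2h)$. At each step apply Lemma 4.2 to $|z^{2R}-z^R|$ on $B_R$. At the last radius, apply an inverse estimate to $z-z^R$. Since $2-d/p\ge1/2$, the bounds (4.7) sum to

$$|z(x)-z^r(x)|\le Cr^{2-d/p}\|q\|_{p,B_H}.$$

Put $\bar z=\langle z\rangle_{B_r}$ if $B_r\subset\Omega$, and $\bar z=0$ otherwise. In the second case, $z$ vanishes on a fixed fraction of $B_{2r}$. In both cases, Poincaré's inequality gives $\|z-\bar z\|_{0,B_r}\le Cr|z|_{1,B_{2r}}$. This bounds $|\bar z-\langle z\rangle_{B_r}|$. It also bounds $|z^r(x)-\bar z|$, by Lemma 4.2 for $|z^r-\bar z|$ and (4.7). □

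### 4.2. The two-level method with regular data

Fix a sweep. Let $w=w_m$ be the iterate just before the coarse correction, and put $e=u-w$.

Normalize the functions $(1-\operatorname{dist}(\cdot,U_i)/\delta)^+$, where $U_i$ is the union of the nonoverlapping subdomains of color $i$. This gives a partition of unity $\theta_1,\dots,\theta_m$ with $|\nabla\theta_i|\le C/\delta$. Each $\theta_i$ vanishes on $\mathcal N\setminus\mathcal N_i$ and is constant on every fine element not contained in $\overline\Gamma$.

**LEMMA 4.4.** *Let $v\in K$ and $\eta=v-w$. There are $y_i\in V_i$, $1\le i\le m$, supported in $\operatorname{supp}\eta$, such that $\sum y_i=\eta$, $w_i+y_i\in K$, and*

$$|y_i|_1\le C\Big(|\eta|_1+\delta^{-1}\|\eta\|_{0,\Gamma}+\sum_{j\le m}|s_j|_{1,\operatorname{supp}\eta}\Big).$$

*Proof.* For $0\le i\le m$, define $\eta_i\in S_h$ at each node $x$ as the point nearest to zero in the convex hull of the numbers $v(x)-w_j(x)$, $i\le j\le m$. Then $\eta_m=\eta$. At each node, $\eta_{i-1}$ lies between $0$ and $\eta_i$, and $\eta_i$ lies between $0$ and $v-w_i$. Also $\eta_i=\eta_{i-1}$ at the nodes where $s_i=0$. Hence

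$$y_i=\eta_i-\eta_{i-1}+I_h(\theta_i\eta_0)$$

belongs to $V_i$ and lies between $0$ and $\eta_i$ at each node. So $w_i+y_i\in K$, the support is as claimed, and $\sum y_i=\eta$.

The nearest point is a 1-Lipschitz function of the given numbers in the maximum norm. On every fine element $\tau$ we therefore have

$$|\eta_i|_{1,\tau}\le C\Big(|\eta|_{1,\tau}+\sum_{j\le m}|s_j|_{1,\tau}\Big).$$

Since $|\eta_0|\le|\eta|$ at the nodes, we also have

$$|I_h(\theta_i\eta_0)|_{1,\tau}\le C\big(|\eta_0|_{1,\tau}+\|\nabla\theta_i\|_{L^\infty(\tau)}\|\eta\|_{0,\tau}\big).$$

Square these bounds and sum over the elements of $\operatorname{supp}\eta$. □

For a ball $B$, let $W_B$ minimize $F$ over $K\cap(w+S_h(B))$. It solves the problem on $\mathcal N\cap B$. These functions are used only in the analysis.

For $T\in\mathcal T_H$ with barycenter $x_T$, let $\omega_T$ be the union of the closed coarse elements meeting $T$, and let $\operatorname{osc}_T$ denote oscillation over $\omega_T$. Put

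$$B_T=B_{4H}(x_T),\qquad W_T=W_{B_T},\qquad \rho_T^2=\sum_{j\le m}\big(|s_j|_{1,B_{5H}(x_T)}^2+H^{-2}\|s_j\|_{0,B_{5H}(x_T)}^2\big).$$

Bounded overlap, the Friedrichs inequality on the subdomains, and (3.3) give

$$(4.8)\quad \sum_T\rho_T^2\le CD_n.$$

**LEMMA 4.5.** *For every $T\in\mathcal T_H$,*

$$|W_T-w|_1^2\le C\Lambda\rho_T^2,\qquad H^{d-2}\max_{\omega_T}|W_T-w|^2\le C\Lambda L^2\rho_T^2.$$

*Proof.* Let $B\subset B_T$ be a ball of radius $R\ge\delta$, and put $\eta=W_B-w$. Then $\|\eta\|_0\le CR|\eta|_1$. By (4.5) with $r=\min(R,H)$, we have $\|\eta\|_{0,\Gamma}^2\le C\delta R|\eta|_1^2$.

Apply Lemma 4.4 with $v=W_B$. The optimality of $W_B$ and (3.2) yield

$$|\eta|_1^2\le-\langle F'(w),\eta\rangle\le\sum_{i\le m}a(w_i-w,y_i)\le C\rho_T\big(\rho_T+\sqrt{R/\delta}\,|\eta|_1\big).$$

Consequently,

$$(4.9)\quad R^{-1}\|W_B-w\|_0+|W_B-w|_1\le C\sqrt{R/\delta}\,\rho_T.$$

Taking $B=B_T$ proves the first assertion.

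For the second, we compare solutions on dyadic balls, as is customary in regularity theory. Fix a node $x\in\omega_T$. Let $R_k=2^k\delta$ for $0\le k\le l$, where $H/2<R_l\le H$. Put $W^k=W_{B_{R_k}(x)}$ and $W^{l+1}=W_T$. Both $W^k$ and $W^{k+1}$ solve the problem in $B_{R_k}(x)$. Lemmas 4.1 and 4.2 and (4.9) give

$$(4.10)\quad |W_T(x)-W^0(x)|\le C\rho_T\sum_{k=0}^lR_k^{1-d/2}\sqrt{R_k/\delta}\le CH^{1-d/2}\sqrt\Lambda\,L\rho_T.$$

It remains to compare $W^0(x)$ with $w(x)$. Choose a color $i$ with $\mathcal N\cap B_\delta(x)\subset\mathcal N_i$, and put

$$Y=\max_{i\le j\le m}|w_j-W^0|.$$

We claim that $Y$ is a subsolution in $B_\delta(x)$. At an interior node $y$ of this ball, take the smallest $j$ attaining the maximum. Either $j=i$ or $s_j(y)\ne0$, and in both cases $y\in\mathcal N_j$. So $w_j$ and $W^0$ both solve the problem at $y$. By (4.3) and Lemma 4.1,

$$AY(y)\le A|w_j-W^0|(y)\le0.$$

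Lemma 4.2 now gives

$$|w(x)-W^0(x)|^2\le C\delta^{-d}\Big(\|w-W^0\|_0^2+\sum_{j\le m}\|s_j\|_{0,B_{\delta+h}(x)}^2\Big).$$

The first term in parentheses is at most $C\delta^2\rho_T^2$ by (4.9). By the Hölder and Sobolev inequalities, each of the others is at most

$$C\delta^{d-1}\|s_j\|_{L^{2d}(B_{5H}(x_T))}^2\le C\delta^{d-1}H^{3-d}\rho_T^2.$$

Thus $|w(x)-W^0(x)|^2\le CH^{2-d}\Lambda\rho_T^2$. Together with (4.10), this completes the proof. □

The rate is now governed by the differences $u-W_T$, each of which is a difference of two exact solutions in $B_T$. Define

$$\mathcal O=H^{d-2}\sum_T\big(\operatorname{osc}_T(u-W_T)\big)^2,\qquad t_T=H^{1-d/2}\big(|e|_{1,B_T}+|W_T-w|_1\big).$$

By (3.3), (4.8), and Lemma 4.5,

$$(4.11)\quad H^{d-2}\sum_Tt_T^2\le C(E_n+\Lambda D_n).$$

**LEMMA 4.6.** *If $\mathcal O\le\Theta(E_n+\Lambda D_n)$ with $\Theta\ge1$, then*

$$E_{n+1}\le\Big(1-\frac c{\Lambda(L+\Theta)}\Big)E_n.$$

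*Proof.* We use the nonlinear coarse interpolation of [15, 4]. At each coarse vertex, let $z_0$ take the value nearest to zero in the range of $e$ over the adjacent coarse elements. This value is zero at boundary vertices, so it defines $z_0\in S_H$.

For $x\in T$, all vertex values of $z_0$ on $T$ lie between $0$ and $e(x)$. So does $z_0(x)$, and hence $w+z_0$ and $u-z_0$ belong to $K$. The vertex values also lie in $e(\omega_T)$. With Lemma 4.5, this gives

$$H^{-2}\|e-z_0\|_0^2+|z_0|_1^2\le CH^{d-2}\sum_T(\operatorname{osc}_Te)^2\le C(\mathcal O+\Lambda L^2D_n).$$

Take $y_1,\dots,y_m$ from Lemma 4.4 with $v=u-z_0$, and put $y_{m+1}=z_0-s_{m+1}$. Their sum is $u-u^{n+1}$, and $w_{m+1}+y_{m+1}=w+z_0\in K$. By (4.5) with $r=H$ and (3.3),

$$\sum_i|y_i|_1^2\le C\Lambda(E_n+\mathcal O+\Lambda L^2D_n)\le C\Lambda\Theta E_n+C\Lambda^2(\Theta+L^2)D_n.$$

So Assumption 1 holds with $C_1^2=C\Lambda\Theta$ and $C_0=C\Lambda(\sqrt\Theta+L)$. Apply Theorem 3.1. □

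With each length $0<r\le H$ we associate the error level

$$(4.12)\quad \varepsilon(r)=\frac{G^2H^2}{\Phi(r)}\Big(\frac rH\Big)^{4-2d/p}.$$

**THEOREM 4.7.** *In the setting of section 4.1, let $u^n\in K$ be arbitrary and $0<r\le H$. If $E_n\ge\varepsilon(r)$, or if $r\le h$, then*

$$E_{n+1}\le\Big(1-\frac c{\Lambda(L+\Phi(r))}\Big)E_n.$$

*Proof.* By Lemma 4.1, $z=u-W_T$ satisfies $|Az|\le2h^dg$ on $\mathcal N\cap B_T$. Apply Lemma 4.3 at the nodes $x\in\omega_T$. By Poincaré's inequality, the means $\langle z\rangle_{B_H(x)}$ differ from $\langle z\rangle_{B_T}$ by at most $Ct_T$. Therefore

$$(4.13)\quad \operatorname{osc}_Tz\le C\sqrt{\Phi(r)}\,t_T+Cr^{2-d/p}\|g\|_{p,B_T}.$$

There are at most $CH^{-d}$ coarse elements, so Hölder's inequality gives $\sum_T\|g\|_{p,B_T}^2\le CH^{-d+2d/p}G^2$. With (4.11), we obtain

$$\mathcal O\le C\Phi(r)\big(E_n+\Lambda D_n+\varepsilon(r)\big).$$

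The term $\varepsilon(r)$ is absent if $r\le h$. In either case, Lemma 4.6 applies with $\Theta=C\Phi(r)$. □

The choice $r=h$ recovers the known rate, since $L\le C\Phi(h)$. Choosing $r$ according to the error eliminates $h$.

**COROLLARY 4.8.** *Let $\gamma=5-6/p$ and $0<\epsilon\le E_0$. In the setting of section 4.1, $E_n\le\epsilon$ as soon as*

$$(4.14)\quad n\ge C\Lambda\Big[L\log\frac{2E_0}\epsilon+\Psi\Big(\frac{G^2H^2}\epsilon\Big)\Big],\qquad \Psi(t)=\begin{cases}(\log^+t)^2,&d=2,\\ t^{1/\gamma},&d=3.\end{cases}$$

*In particular, for $n\ge1$ and with constants that also depend on $\Lambda$,*

$$(4.15)\quad E_n\le2e^{-cn}E_0+CG^2H^2\begin{cases}e^{-c\sqrt n},&d=2,\\ n^{-\gamma},&d=3.\end{cases}$$

*Proof.* For $d=3$, $\varepsilon(r)=G^2H^2\Phi(r)^{-\gamma}$. For $d=2$, $\varepsilon(r)\le G^2r^2$. Given $t>0$, we can therefore choose $r$ with $\varepsilon(r)\le t$ and

$$\Phi(r)\le1+(G^2H^2/t)^{1/\gamma}\quad(d=3),\qquad \Phi(r)\le1+\log^+(G^2H^2/t)\quad(d=2).$$

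By Theorem 4.7, the error falls from $2t$ to $t$ within $C\Lambda(L+\Phi(r))$ sweeps. Summing over $t=2^j\epsilon<E_0$ gives (4.14). For (4.15), take its right-hand side as $\epsilon$; there is nothing to prove if that exceeds $E_0$. □

### 4.3. Nondegenerate problems

Now let $p=\infty$. Write $\lambda=\lambda_u$, and let $\mu=\min(u-\alpha,\beta-u)$ be the gap between the solution and the obstacles. The following condition concerns the solution only.

*Assumption 3.* There is $Q\ge1$ such that, whenever $x\in\mathcal N$, $R\ge QH$, and $B_R(x)\subset\Omega$,

$$(4.16)\quad R^{-2}\mu(x)+R^{-d}\sum_{y\in\mathcal N\cap B_R(x)}|\lambda(y)|\ge\frac GQ.$$

**THEOREM 4.9.** *In the setting of section 4.1, let $p=\infty$ and let Assumption 3 hold. Then, for every $u^0\in K$ and $n\ge0$,*

$$E_{n+1}\le\Big(1-\frac c{\Lambda L}\Big)E_n,\qquad |u^n-u|_1^2\le2\Big(1-\frac c{\Lambda L}\Big)^nE_0.$$

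*The constant $c$ depends on the data only through $Q$. It does not depend on $h$, $H$, or $\delta$.*

*Proof.* Constants in this proof may depend on $Q$. By Lemma 4.6 and (3.3), it suffices to show $\mathcal O\le C(E_n+\Lambda D_n)$. Here $|e|$ and $e_R=\min(|e|,GR^2)$ are taken pointwise, without interpolation. Complementarity gives

$$(4.17)\quad \tfrac12|e|_1^2+\sum_{y\in\mathcal N}|\lambda(y)e(y)|=F(w)-F(u)\le E_n.$$

*Step 1.* Let $R\ge H$. Call $x\in\mathcal N$ an *$R$-node* if either $B_R(x)\not\subset\Omega$ or

$$\sum_{y\in\mathcal N\cap B_R(x)}|\lambda(y)|\ge GR^d/(2Q).$$

For such a node and $B=B_{8R}(x)$, we claim that

$$\|e_R\|_{0,B}^2\le CR^2\Big(|e|_{1,B}^2+\sum_{y\in\mathcal N\cap B}|\lambda(y)e(y)|\Big).$$

In the first case, $e_R$ vanishes on a fixed fraction of $B$, and this is Poincaré's inequality. In the second case, let $\bar e=\langle e_R\rangle_B$. Using $|\lambda|\le Gh^d$ and $e_R^2\le GR^2|e|$, and summing over $\mathcal N\cap B_R(x)$, we find

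$$\frac{R^d}{2Q}\bar e^2\le\sum_y\frac{|\lambda(y)|}G\bar e^2\le2R^2\sum_y|\lambda(y)e(y)|+2h^d\sum_y(e_R(y)-\bar e)^2.$$

The last term is at most $C(\|e_R-\bar e\|_{0,B}^2+h^2|e|_{1,B}^2)\le CR^2|e|_{1,B}^2$. The claim follows.

Let $P_R$ be the union of the balls $B_{7R}(x)$ over all $R$-nodes. The balls of radius $8R$ about a maximal $R$-separated set of $R$-nodes cover $P_R$ with bounded overlap. By (4.17),

$$(4.18)\quad \|e_R\|_{0,P_R}^2\le CR^2E_n.$$

*Step 2.* Fix $T$, and put $z=u-W_T$ and $M_T=\langle|e|\rangle_{B_T}$. We have $\|z\|_{0,B_T}\le CH^{d/2}(M_T+t_T)$. So Lemmas 4.1 and 4.2 give

$$(4.19)\quad |z|\le C(M_T+t_T)\qquad\text{at the nodes of }B_{3H}(x_T).$$

If $M_T\le t_T$, then $\operatorname{osc}_Tz\le Ct_T$. The same bound holds if neither $u$ nor $W_T$ touches an obstacle on $\mathcal N\cap B_{3H}(x_T)$, because Lemma 4.3 then applies with $q=0$ and $r=H$. These elements are accounted for by (4.11).

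For each remaining element, (4.19) and (4.13) with $r=H$ give

$$(4.20)\quad \operatorname{osc}_Tz\le C\big(t_T+\min(M_T,GH^2)\big).$$

Moreover, some $x\in\mathcal N\cap B_{3H}(x_T)$ satisfies $\mu(x)\le|z(x)|\le C_3M_T$.

*Step 3.* For such an element, let $R$ be the smallest number $2^kQH$, $k\ge0$, with $GR^2\ge2QC_3M_T$. By (4.16), $x$ is an $R$-node, and so $B_T\subset P_R$. Either $R=QH$ or $M_T\ge cGR^2$. In both cases,

$$\min(M_T,GH^2)\le C(H/R)^2\min(M_T,GR^2).$$

Poincaré's inequality on $B_T$ gives

$$H^d\min(M_T,GR^2)^2\le C\big(\|e_R\|_{0,B_T}^2+H^2|e|_{1,B_T}^2\big).$$

Combining the two bounds,

$$H^{d-2}\min(M_T,GH^2)^2\le C\big(H^2R^{-4}\|e_R\|_{0,B_T}^2+|e|_{1,B_T}^2\big).$$

Sum over the elements with a given $R$ by (4.18), and then over $k$. The total is at most $CE_n(1+\sum_k4^{-k})$. With (4.20) and (4.11), this proves the required bound on $\mathcal O$. □

Assumption 3 is inherited from the continuous problem. Let $f\in L^\infty$ and $\alpha_*,\beta_*\in W^{2,\infty}$ be fixed, with $\alpha=I_h\alpha_*$ and $\beta=I_h\beta_*$. Let $u_*$ be the continuous solution, $\mu_*$ its gap, and $\lambda_*=-\Delta u_*-f$ its multiplier.

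**PROPOSITION 4.10.** *Suppose that $\lambda_*\in L^\infty$, and that it has one sign or its positive and negative parts have supports a positive distance apart. Suppose that, for some $\nu>0$ and all balls $B_R(x)\subset\Omega$,*

$$(4.21)\quad R^{-2}\mu_*(x)+R^{-d}\int_{B_R(x)}|\lambda_*|\ge\nu.$$

*On all meshes with $\|u_*-u\|_{L^\infty}\le C_4H^2$, Assumption 3 holds with a constant $Q$ that depends on the data and $C_4$, but not on $h$, $H$, or $\delta$.*

*Proof.* Fix $G$ by (4.4). Given a ball as in Assumption 3, let $R'=c_1R$. Here $c_1\le1/3$ is fixed so small that $\lambda_*$ has one sign on $B_{3R'}(x)$, which is possible because $\Omega$ is bounded. For large $Q$ we have $R'\ge2h$. Choose a smooth $0\le\chi\le1$ with $|D^2\chi|\le CR^{-2}$ such that $I_h\chi$ equals one on $B_{R'}(x)$ and vanishes outside $B_{3R'}(x)$. Then

$$\sum_y\lambda(y)\chi(y)-\int\lambda_*I_h\chi=a(u-u_*,I_h\chi).$$

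The normal derivative of $I_h\chi$ jumps by at most $ChR^{-2}$, across faces of total measure at most $CR^d/h$. Elementwise integration by parts therefore bounds the modulus of the right-hand side by $CH^2R^{d-2}$. Also $|\mu(x)-\mu_*(x)|\le C_4H^2$. Hence the left-hand side of (4.16) is at least $c_1^d\nu-CQ^{-2}$, which exceeds $G/Q$ for large $Q$. □

Condition (4.21) holds in the usual nondegenerate situation: the contact set is the closure of a Lipschitz open set, $|\lambda_*|$ is bounded away from zero on it, and $\mu_*$ is at least a fixed multiple of the squared distance to it. To see this, distinguish whether the distance from $x$ to the contact set exceeds $R/2$.

## 5. An example showing sharpness

Let $\Omega=(0,1)^d$, and let both meshes be the standard Kuhn triangulations of uniform grids. Then $A$ is a positive multiple of the $(2d+1)$-point stencil, and (4.2) holds. Enlarge each coarse cube by $\delta\le H/4$ in every coordinate direction, where $\delta$ is a multiple of the fine grid spacing, and intersect it with $\Omega$. Color these boxes by parity, with $m=2^d$.

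The example uses the capacity scaling familiar from perforated domains [5].

**THEOREM 5.1.** *There is $c_0>0$ with the following property. Let $2\le p\le\infty$, $h\le r\le c_0H$, and $\Phi(r)\le H^{-2}$. Then there are a problem with two obstacles and $\|g\|_{p,\Omega}\le G=1$, and a starting point $u^0\in K$, such that*

$$E_0\le C\varepsilon(r),\qquad E_n\ge c\,\varepsilon(r)\exp\Big(-\frac{Cn}{\Lambda\Phi(r)}\Big)\quad\forall n\ge0.$$

*The load is zero, and the obstacles are interpolants of smooth functions with $W^{2,p}$ seminorms at most $C$.*

*Proof.* Write $\Phi=\Phi(r)$. Choose a smooth $0\le\chi\le1$ with $|D^2\chi|\le Cr^{-2}$ that vanishes within distance $2r$ of the coarse vertices and equals one beyond distance $3r$. Put

$$f=0,\qquad\alpha=0,\qquad\beta=MI_h\chi,\qquad M=cH^2(r/H)^{2-d/p}.$$

Since $|\chi|_{W^{2,p}}\le Cr^{-2}(r/H)^{d/p}$, (4.4) gives $\|g\|_{p,\Omega}\le1$ for small $c$. The solution is $u=0$.

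Every $v\in K$ vanishes on the balls of radius $r$ about the coarse vertices. So all coarse corrections are zero. By (4.6) and Poincaré's inequality,

$$(5.1)\quad \|v\|_0^2\le CH^2\Phi|v|_1^2\qquad\forall v\in K.$$

*The starting point.* Put $\sigma=C_5/(H^2\Phi)$. Let $\phi$ minimize $|v|_1^2-\sigma h^d\sum_xv(x)^2$ among the $v\in S_h$ with $0\le v\le1$ that vanish at the nodes within distance $3r$ of a coarse vertex.

To construct a competitor, take around each vertex the radial harmonic function that rises from zero at radius $3r$ to one at radius $H/10$. Extend it by these constant values, multiply by $\prod_k\sin\pi x_k$, and interpolate. The result satisfies

$$|v|_1^2\le C\Big(1+\frac1{H^2\Phi}\Big)\le\frac C{H^2\Phi},\qquad h^d\sum_xv(x)^2\ge c.$$

Fix $C_5$ large. Comparison with this competitor and with zero, together with the optimality condition, gives

$$(5.2)\quad h^d\sum_x\phi(x)^2\ge c,\qquad|\phi|_1^2\le C\sigma,\qquad A\phi\le\sigma h^d\phi\ \text{ where }\phi>0.$$

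Take $u^0=M\phi^2\in K$. Then $E_0\le CM^2\sigma\le C\varepsilon(r)$.

*A barrier.* For $i\le m$, let $\zeta_i\in V_i$ solve $A\zeta_i=h^d$ on $\mathcal N_i$. On a box $\prod_k(a_k,b_k)$ of color $i$, the maximum principle gives

$$0\le\zeta_i\le C(x_k-a_k)(b_k-x_k)\qquad\text{for every }k.$$

Thus $\zeta_i\le CH^2$. Boxes of different colors meet only within distance $2\delta$ of a face of each. Hence $\zeta_j\le C_6H\delta$ on the closed boxes of any color $i\ne j$. Put

$$\psi=1+4\sigma\max_j\zeta_j,\qquad\psi_i=1+4\sigma(\zeta_i+C_6H\delta).$$

For small $c_0$, $\Phi$ is large and all these functions lie in $[1,2]$. On the closed boxes of color $i$,

$$(5.3)\quad \psi\le\psi_i\le(1+4C_6\sigma H\delta)\psi.$$

Let $x\in\mathcal N_i$ with $\phi(x)>0$, and put $\xi=\phi(x)/\psi_i(x)$. We have $\phi^2/\psi_i\ge2\xi\phi-\xi^2\psi_i$, with equality at $x$. By (4.3) and (5.2),

$$(5.4)\quad A(\phi^2/\psi_i)(x)\le2\xi^2\sigma h^d(\psi_i(x)-2)\le0.$$

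*Comparison.* Suppose that $w_{i-1}\ge t\phi^2/\psi$ with $0<t\le M$. Define $z\in V_i$ by $z=(t\phi^2/\psi_i-w_i)^+$ on $\mathcal N_i$. At neighboring nodes outside $\mathcal N_i$, (5.3) gives $w_i=w_{i-1}\ge t\phi^2/\psi_i$.

Where $z>0$, we have $\phi>0$ and $w_i<\beta$, so $Aw_i\ge0$. By (4.3) and (5.4), $Az\le0$ at these nodes. Hence $a(z,z)\le0$ and $z=0$. By (5.3),

$$w_i\ge(1+4C_6\sigma H\delta)^{-1}\,t\phi^2/\psi$$

on $\mathcal N_i$. This also holds at the other nodes, where the iterate has not changed.

By induction, $u^n\ge\frac12Me^{-Cn\sigma H\delta}\phi^2$. We have $\sigma H\delta=C_5/(\Lambda\Phi)$, and $\|\phi^2\|_0\ge c$ by (5.2). The lower bound on $E_n=\frac12|u^n|_1^2$ now follows from (5.1). □

For $d=3$, take $\epsilon$ to be a small fixed multiple of $\varepsilon(r)$. The example then needs at least $c\Lambda\Phi(r)\ge c\Lambda(H^2/\epsilon)^{1/\gamma}$ sweeps to reach $\epsilon$. For $d=2$, take $\epsilon$ to be a small fixed multiple of $\varepsilon(r)r/H$. It then needs at least $c\Lambda\Phi(r)^2\ge c\Lambda\log^2(H^2/\epsilon)$ sweeps. So the term $\Lambda\Psi$ in (4.14) has the right order. In particular, the decay orders in (4.15) cannot be improved uniformly in the meshes.

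Finally, take $r=h$, with $H/h$ large and $\Phi(h)\le H^{-2}$. The asymptotic contraction factor is then at least $1-C/(\Lambda\Phi(h))$. Thus Theorem 4.9 would be false without Assumption 3.

## 6. Proof of Theorem 3.1

By convexity, Assumption 1, and (3.2),

$$\begin{aligned}E_{n+1}&\le\langle F'(w_J),w_J-u\rangle=-\sum_i\langle F'(w_J),y_i\rangle\le\sum_i\langle F'(w_i)-F'(w_J),y_i\rangle\\&=-\sum_i\sum_{j>i}\langle F'(w_{j-1}+s_j)-F'(w_{j-1}),y_i\rangle.\end{aligned}$$

Assumptions 1 and 2, (3.3), and Young's inequality give

$$E_{n+1}\le\frac{2C_2}\kappa\sqrt{D_n}\big(C_1\sqrt{E_n}+C_0\sqrt{D_n}\big)\le\frac12E_n+\Big(\frac{2C_1^2C_2^2}{\kappa^2}+\frac{2C_0C_2}\kappa\Big)D_n.$$

Substituting $E_{n+1}=E_n-D_n$ yields $E_n\le C^*D_n$, which is the assertion. □
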